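# A Short Proof of the Optimal Rate for Decentralized Optimization with Coupled Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yarmoshik et al. (2025) determined how many gradient computations, matrix multiplications and communication rounds suffice to minimize a smooth, strongly convex sum $\sum_i f_i(x_i)$ over a network subject to $\sum_i(\mathbf A_ix_i-b_i)=0$. Their proof combines a strongly convex reformulation, Chebyshev polynomials and an imported convergence theorem for an accelerated primal–dual method. We derive the same three bounds, under the same assumptions, from the textbook $O(1/N^2)$ estimate for Nesterov's method without constraints. We prove that estimate in a few lines and apply it three times: to the network, to the constraint and to the objective. The argument comes with its own two-line algorithm. Separately, we prove the bounds for the original algorithm with its original parameters.

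## 1 Introduction

The subject of this paper is the problem
$$\min_{x_1\in\mathbb R^{d_1},\dots,x_n\in\mathbb R^{d_n}}\ \sum_{i=1}^n f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^n(\mathbf A_ix_i-b_i)=0,\tag{1}$$
with $\mathbf A_i\in\mathbb R^{m\times d_i}$ and $b_i\in\mathbb R^m$. The data $f_i,\mathbf A_i,b_i$ are known only to node $i$ of a graph $\mathcal G$, and messages travel only along edges. Two standard instances are the following.

- **Resource allocation.** Every $\mathbf A_i$ is the identity, and the nodes divide a fixed budget.
- **Vertical federated learning.** Each node owns a group of features, and the constraint adds up the partial predictions.

The main theorem of Yarmoshik et al. (2025, Theorem 1) says that a decentralized first-order method reaches $\|x^k-x^*\|^2\le\varepsilon$, where $x^*$ solves (1), at the cost of
$$\begin{aligned}
&O\big(\sqrt{\kappa_f}\,\log(1/\varepsilon)\big)&&\text{gradient computations},\\
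&O\big(\sqrt{\kappa_f\kappa_{\mathbf A}}\,\log(1/\varepsilon)\big)&&\text{multiplications by }\mathbf A\text{ and }\mathbf A^\top,\\
&O\big(\sqrt{\kappa_f\kappa_{\mathbf A}\kappa_{\mathbf W}}\,\log(1/\varepsilon)\big)&&\text{communication rounds}.
\end{aligned}\tag{2}$$
As in that paper, the initial error inside the logarithm is suppressed. Our aim is an elementary proof of (2).

**Paper organization.** Section 2 compares our argument with earlier ones, and Section 3 defines the quantities in (2). Section 4 collects three lemmas. Section 5 states the algorithm and the theorems. All proofs are in the appendices.

## 2 Related work and our contribution

Scaman et al. (2017) obtained optimal rates for consensus optimization using dual gradients and a Chebyshev polynomial of the gossip matrix. Kovalev et al. (2020) did so with primal gradients, by the Accelerated Proximal Alternating Predictor-Corrector method (APAPC). Salim et al. (2022) extended APAPC to general affine constraints.

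Yarmoshik et al. (2025) add a slack variable to (1), restore strong convexity by augmenting the objective, and precondition twice. They then invoke Proposition 1 of Salim et al. (2022), which contains the whole convergence analysis. The extension to mixed constraints by Yarmoshik et al. (2026) rests on the same proposition. Newer analyses for general affine constraints are due to Condat et al. (2026) and Chen and Wei (2026). Each of these proofs needs a Lyapunov function that follows the momentum and a moving multiplier together.

*Table 1: Sources of the accelerated linear rate.*

| Reference | Base method | Main estimate |
|---|---|---|
| Yarmoshik et al. (2025, 2026) | APAPC | Primal–dual Lyapunov inequality of Salim et al. |
| Condat et al. (2026)† | Variant of APAPC | Primal–dual Lyapunov inequality |
| Chen and Wei (2026)† | Transformed primal–dual | Lyapunov inequality with cross terms |
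| This paper | Nesterov's method | Unconstrained convex $O(1/N^2)$ bound |

† For general affine constraints; a reduction from (1) is still required.

Our ingredients are classical. The augmented Lagrangian is due to Hestenes (1969) and Powell (1969). Least-squares multiplier updates go back to Haarhoff and Buys (1970) and Miele et al. (1972), and a term of this kind appears in the dual step of Chen and Wei (2026). Hager (1987) combines multiplier updates with a preconditioned penalty. Restarts go back to Nemirovskii and Nesterov (1985). Using Nesterov's iteration in place of Chebyshev's for gossip is also known; see, for example, Kluger et al. (2026). The slack variable and the two levels of preconditioning are taken from Yarmoshik et al. (2025).

The closest algorithms are the accelerated penalty and augmented Lagrangian methods of Li et al. (2020), Arjevani et al. (2020) and Sujanani et al. (2026). They treat consensus or centralized problems, and their bounds in the strongly convex case carry extra logarithmic factors.

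Our contribution is a way to combine these ingredients that loses no logarithm and needs no analysis of an accelerated primal–dual method. We freeze the multiplier during each run of Nesterov's method. We then compare the output with the solution of the *constrained* problem, so the minimizer of the subproblem and inner tolerances never appear. Three inequalities, (15)–(17), show that a weighted squared distance to the solution shrinks by the factor $3/4$ per run. Chebyshev polynomials, matrix square roots and a strongly convex reformulation are not used.

The matching lower bounds of Yarmoshik et al. (2025, Theorem 2) are a separate result, which we neither use nor reprove.

## 3 Mathematical setting and assumptions

Write $\|v\|_{\mathbf H}^2=\langle v,\mathbf Hv\rangle$ and $D_h(v,w)=h(v)-h(w)-\langle\nabla h(w),v-w\rangle$. A differentiable function $h$ is convex and $L$-smooth if $0\le D_h(v,w)\le\frac L2\|v-w\|^2$ for all $v,w$. In that case
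$$\|\nabla h(v)-\nabla h(w)\|^2\le 2L\,D_h(v,w).\tag{3}$$
Indeed, a gradient step from $v$ with stepsize $1/L$ lowers the nonnegative function $D_h(\cdot,w)$ by at least $\|\nabla h(v)-\nabla h(w)\|^2/(2L)$.

Put $d=\sum_id_i$, $F(x)=\sum_if_i(x_i)$, $\mathbf A=\operatorname{diag}(\mathbf A_1,\dots,\mathbf A_n)$ and $\mathbf b=(b_1,\dots,b_n)$. Let $\mathcal L\subset(\mathbb R^m)^n$ be the space of vectors with $n$ equal blocks. Its orthogonal complement $\mathcal L^\perp$ consists of the vectors whose blocks sum to zero.

**Assumption 1.** For some $L_f\ge\mu_f>0$, each $f_i$ is differentiable and satisfies $\frac{\mu_f}2\|v-w\|^2\le D_{f_i}(v,w)\le\frac{L_f}2\|v-w\|^2$. We set $\kappa_f=L_f/\mu_f$.

**Assumption 2.** Problem (1) is feasible. For some $L_{\mathbf A}\ge\mu_{\mathbf A}>0$, we have $\|\mathbf A\|^2\le L_{\mathbf A}$, and the nonzero eigenvalues of $\mathbf S=\frac1n\sum_i\mathbf A_i\mathbf A_i^\top$ are at least $\mu_{\mathbf A}$. We set $\kappa_{\mathbf A}=L_{\mathbf A}/\mu_{\mathbf A}$.

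**Assumption 3.** The gossip matrix $W\in\mathbb R^{n\times n}$ is symmetric, and its off-diagonal entries vanish outside the edges of $\mathcal G$. Its kernel is spanned by the all-ones vector $\mathbf 1$. Its other eigenvalues lie in $[\sqrt{\mu_{\mathbf W}},\sqrt{L_{\mathbf W}}]$, where $\mu_{\mathbf W}>0$. We set $\kappa_{\mathbf W}=\sqrt{L_{\mathbf W}/\mu_{\mathbf W}}$.

A communication round is one multiplication by $\mathbf W=W\otimes\mathbf I_m$. Note that $\ker\mathbf W=\mathcal L$.

## 4 Derivation of the algorithm

### 4.1 Communication-friendly reformulation

Let $\mathbf V$ be a symmetric matrix such that
$$\ker\mathbf V=\mathcal L\quad\text{and the other eigenvalues of }\mathbf V\text{ lie in }\big[\sqrt{L_{\mathbf A}},\,3\sqrt{L_{\mathbf A}}\big].\tag{4}$$
We construct one in Section 4.3. The constraint in (1) says that $\mathbf Ax-\mathbf b\in\mathcal L^\perp=\operatorname{range}\mathbf V$. With $u=(x,y)$, $F(u)=F(x)$ and $\mathbf B=[\mathbf A\ \ \mathbf V]$, the problem becomes
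$$\min_u F(u)\quad\text{s.t.}\quad\mathbf Bu=\mathbf b.\tag{5}$$

Define the subspaces $\mathcal U=\mathbb R^d\times\mathcal L^\perp$ and $\mathcal N=\operatorname{range}\mathbf B^\top\subset\mathcal U$. Let $u^*=(x^*,y^*)$, where $y^*\in\mathcal L^\perp$ solves $\mathbf Vy^*=\mathbf b-\mathbf Ax^*$. Since $u^*$ minimizes $F$ on $u^*+\ker\mathbf B$,
$$\nabla F(u^*)\in\mathcal N.\tag{6}$$

**Lemma 1.** *The nonzero eigenvalues of $\mathbf B^\top\mathbf B$ lie in $[\mu_{\mathbf A}/2,\ L_{\mathbf A}+\|\mathbf V\|^2]\subset[\mu_{\mathbf A}/2,\ 10L_{\mathbf A}]$. Moreover,*
$$\|u\|^2\le3\|x\|^2+\frac2{L_{\mathbf A}}\|\mathbf Bu\|^2\qquad\text{for all }u=(x,y)\in\mathcal U.\tag{7}$$

This takes the place of Lemmas 1 and 2 of Yarmoshik et al. (2025). We obtain their constant $\mu_{\mathbf A}/2$ by solving $\mathbf Bu=c$ directly, first for $x$ and then for $y$.

### 4.2 Base algorithm

We use the method of Nesterov (1983) in the three-sequence form discussed by Tseng (2008).

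> **Algorithm 1.** $\mathrm{AGD}(h,L,v^0,N)$
>
> Set $p^0=v^0$. For $j=1,\dots,N$, with $t=2/(j+1)$:
>
> 1. $q=(1-t)v^{j-1}+tp^{j-1}$
> 2. $p^j=p^{j-1}-\frac j{2L}\nabla h(q)$
> 3. $v^j=(1-t)v^{j-1}+tp^j$
>
> Return $v^N$.

**Lemma 2.** *If $h$ is convex and $L$-smooth, then for every point $w$,*
$$h(v^N)-h(w)\le\frac{2L}{N^2}\|v^0-w\|^2.\tag{8}$$

The lemma and its proof are standard. It matters below that $w$ need not minimize $h$.

### 4.3 Preconditioning

On a quadratic function, Algorithm 1 acts as an approximate projector.

**Lemma 3.** *Let $\mathbf H$ be symmetric with nonzero eigenvalues in $[\mu,L]$, where $\mu>0$, and let $N\ge4\sqrt{L/\mu}$. There is a symmetric matrix $\widehat{\mathbf H}$, with the same kernel as $\mathbf H$ and nonzero eigenvalues in $[\frac12,\frac32]$, such that for all $v,w$,*
$$\widehat{\mathbf H}(v-w)=v-\mathrm{AGD}\big(\tfrac12\|\cdot-w\|_{\mathbf H}^2,\,L,\,v,\,N\big).$$

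First take $\mathbf H=\mathbf W$ and $N_{\mathbf W}=\lceil4\sqrt{\kappa_{\mathbf W}}\rceil$. The matrix $\mathbf V=2\sqrt{L_{\mathbf A}}\,\widehat{\mathbf W}$ satisfies (4), and the product
$$\mathbf Vy=2\sqrt{L_{\mathbf A}}\,\Big(y-\mathrm{AGD}\big(\tfrac12\|\cdot\|_{\mathbf W}^2,\sqrt{L_{\mathbf W}},y,N_{\mathbf W}\big)\Big)\tag{9}$$
takes $N_{\mathbf W}$ communication rounds.

Next take $\mathbf H=\mathbf B^\top\mathbf B$ and $N_{\mathbf A}=\lceil18\sqrt{\kappa_{\mathbf A}}\rceil\ge4\sqrt{20\kappa_{\mathbf A}}$, as Lemma 1 permits. Denote the resulting matrix $\widehat{\mathbf H}$ by $\mathbf Q$, and let $\mathbf P$ be the orthogonal projector onto $\mathcal N$. Then
$$\tfrac12\mathbf P\preceq\mathbf Q\preceq\tfrac32\mathbf P,\qquad\mathbf B^\top\mathbf B\preceq20L_{\mathbf A}\mathbf Q.\tag{10}$$
The choices $w=0$ and $w=u^*$ in Lemma 3 give
$$\begin{aligned}
\mathbf Qu&=u-\mathrm{AGD}\big(\tfrac12\|\mathbf B\cdot\|^2,\,10L_{\mathbf A},\,u,\,N_{\mathbf A}\big),\\
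\mathbf Q(u-u^*)&=u-\mathrm{AGD}\big(\tfrac12\|\mathbf B\cdot-\mathbf b\|^2,\,10L_{\mathbf A},\,u,\,N_{\mathbf A}\big).
\end{aligned}\tag{11}$$
Each product takes $N_{\mathbf A}$ multiplications by $\mathbf B$ and by $\mathbf B^\top$. Neither requires knowing $u^*$.

Lemmas 1–3 are proved in Appendix A.

## 5 Main results

### 5.1 Algorithm

A quadratic penalty is exact when the gradient of the objective vanishes at $u^*$. Adding $\langle z,u\rangle$ with $z\in\mathcal N$ to the objective does not change the solutions of (5), and by (6) one such $z$ cancels that gradient. We therefore alternate between decreasing
$$\Phi_z(u)=F(u)+\langle z,u\rangle+r\|u-u^*\|_{\mathbf Q}^2\tag{12}$$
and subtracting from $z$ an approximation to the $\mathcal N$-component of $\nabla F(u)+z$.

> **Algorithm 2.** Main algorithm
>
> Set $u^0=(x^0,0)$ and $z^0=0$. For $k=0,1,2,\dots$:
>
> 1. $u^{k+1}=\mathrm{AGD}(\Phi_{z^k},\ L_f+3r,\ u^k,\ N_f)$
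> 2. $z^{k+1}=z^k-\mathbf Q\big(\nabla F(u^{k+1})+z^k\big)$

Line 1 needs only the gradient $\nabla\Phi_z(u)=\nabla F(u)+z+2r\mathbf Q(u-u^*)$, which is computed by (11) and (9). Node $i$ stores the $i$-th blocks of all vectors. Every operation other than multiplication by $\mathbf W$ is then local.

**Theorem 1.** *Let Assumptions 1–3 hold, and take $r=60L_f$ and $N_f=\lceil90\sqrt{\kappa_f}\rceil$. The iterates $u^k=(x^k,y^k)$ of Algorithm 2 satisfy*
$$\|x^k-x^*\|^2\le\Big(\frac34\Big)^k\left(\|x^0-x^*\|^2+\frac{\|\mathbf Ax^*-\mathbf b\|^2}{L_{\mathbf A}}+\frac{\|\nabla F(x^*)\|^2}{\mu_fL_f}\right).\tag{13}$$
*For every $\varepsilon>0$, the algorithm reaches $\|x^k-x^*\|^2\le\varepsilon$ within the three bounds (2).*

The proof is in Appendix B. The numerical constants are chosen for ease of checking, and we make no claim about practical speed.

### 5.2 The original algorithm

Theorem 1 establishes the complexity result. Yarmoshik et al. (2025) word their theorem for a particular method and parameters, and we now cover that wording too. Nothing in this subsection is needed for Theorem 1.

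For $0<\mu\le L$, let $T_\ell$ be the Chebyshev polynomial of degree $\ell=\lceil\sqrt{L/\mu}\rceil$, and put
$$\mathcal C_{\mu,L}(t)=1-T_\ell\Big(\frac{L+\mu-2t}{L-\mu}\Big)\Big/T_\ell\Big(\frac{L+\mu}{L-\mu}\Big),$$
with $\mathcal C_{L,L}(t)=t/L$. The classical Chebyshev iteration (Gutknecht and Röllin, 2002) computes $\mathcal C_{\mu,L}(\mathbf H)(v-w)$ from $\ell$ evaluations of the map $\mathbf H(\cdot-w)$. In our notation, the original method uses
$$\mathbf V=\tfrac{15}{11}\sqrt{L_{\mathbf A}+\mu_{\mathbf A}}\ \mathcal C_{\sqrt{\mu_{\mathbf W}},\sqrt{L_{\mathbf W}}}(\mathbf W),\qquad\mathbf Q=\mathcal C_{\mu_{\mathbf A}/2,\,L_{\mathbf B}}(\mathbf B^\top\mathbf B),$$
where $L_{\mathbf B}=L_{\mathbf A}+(\frac{19}{11})^2(L_{\mathbf A}+\mu_{\mathbf A})$. Its objective is $G(u)=F(u)+\frac{\mu_f}{4L_{\mathbf A}}\|\mathbf Bu-\mathbf b\|^2$. From $u_f^0=u^0=(x^0,0)$ and $z^0=0$, it iterates
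$$\begin{aligned}
u_g^k&=\tau u^k+(1-\tau)u_f^k,\\
u^{k+1/2}&=(1+\eta\alpha)^{-1}\big(u^k-\eta(\nabla G(u_g^k)-\alpha u_g^k+z^k)\big),\\
z^{k+1}&=z^k+\theta\mathbf Q(u^{k+1/2}-u^*),\\
u^{k+1}&=u^{k+1/2}-\tfrac\eta{1+\eta\alpha}(z^{k+1}-z^k),\\
u_f^{k+1}&=u_g^k+\tfrac{2\tau}{2-\tau}(u^{k+1}-u^k).
\end{aligned}\tag{14}$$

**Theorem 2** (Yarmoshik et al., 2025, Theorem 1). *Let Assumptions 1–3 hold. Put $L_G=\max\{L_f+\mu_f,6\mu_f\}$ and*
$$\tau=\frac12\sqrt{\frac{19\mu_f}{44L_G}},\qquad\eta=\frac1{4\tau L_G},\qquad\theta=\frac{15}{19\eta},\qquad\alpha=\frac{\mu_f}4.$$
*For every $\varepsilon>0$, iteration (14) reaches $\|x^k-x^*\|^2\le\varepsilon$ within the bounds (2).*

The original statement caps $\tau$ at $1$, which has no effect because $\tau<1/7$. Appendix C gives a direct proof.

## Appendix A. Missing proofs from Section 4

### A.1 Proof of Lemma 1

The upper bound follows from $\mathbf B\mathbf B^\top=\mathbf A\mathbf A^\top+\mathbf V^2$. An eigenvector $u$ of $\mathbf B^\top\mathbf B$ with nonzero eigenvalue is the shortest preimage of $\mathbf Bu$. For the lower bound it therefore suffices to give each $c\in\operatorname{range}\mathbf B$ a preimage of squared norm at most $2\|c\|^2/\mu_{\mathbf A}$.

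Let $\Pi=\frac1n\mathbf 1\mathbf 1^\top\otimes\mathbf I_m$ be the projector onto $\mathcal L$, and split $c=c_0+c_1$ with $c_0=\Pi c$. Since $\Pi\mathbf V=0$, we have $c_0\in\operatorname{range}(\Pi\mathbf A)$. The matrix $\Pi\mathbf A\mathbf A^\top\Pi=\frac1n\mathbf 1\mathbf 1^\top\otimes\mathbf S$ has the same nonzero eigenvalues as $\mathbf S$. Hence some $x$ satisfies $\Pi\mathbf Ax=c_0$ and $\|x\|^2\le\|c_0\|^2/\mu_{\mathbf A}$.

By Pythagoras, $\|\mathbf Ax-c_0\|^2=\|\mathbf Ax\|^2-\|c_0\|^2\le(\kappa_{\mathbf A}-1)\|c_0\|^2$. The Cauchy–Schwarz inequality then gives
$$\|c-\mathbf Ax\|\le\|c_1\|+\sqrt{\kappa_{\mathbf A}-1}\,\|c_0\|\le\sqrt{\kappa_{\mathbf A}}\,\|c\|.$$
The vector $c-\mathbf Ax$ lies in $\mathcal L^\perp$. By (4) it equals $\mathbf Vy$ for some $y$ with $\|y\|^2\le\kappa_{\mathbf A}\|c\|^2/L_{\mathbf A}=\|c\|^2/\mu_{\mathbf A}$. So $(x,y)$ is the required preimage.

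Finally, (7) holds because every $u=(x,y)\in\mathcal U$ satisfies
$$L_{\mathbf A}\|y\|^2\le\|\mathbf Vy\|^2=\|\mathbf Bu-\mathbf Ax\|^2\le2\|\mathbf Bu\|^2+2L_{\mathbf A}\|x\|^2.\qquad\square$$

### A.2 Proof of Lemma 2

At step $j$ we have $v^j-q=t(p^j-p^{j-1})$ and $g:=\nabla h(q)=\frac{2L}j(p^{j-1}-p^j)$. Therefore
$$\begin{aligned}
h(v^j)&\overset{(a)}\le h(q)+\langle g,v^j-q\rangle+\tfrac{tL}j\|p^j-p^{j-1}\|^2\\
&\overset{(b)}\le(1-t)h(v^{j-1})+th(w)+t\langle g,p^j-w\rangle+\tfrac{tL}j\|p^j-p^{j-1}\|^2\\
&=(1-t)h(v^{j-1})+th(w)+\tfrac{tL}j\big(\|p^{j-1}-w\|^2-\|p^j-w\|^2\big).
\end{aligned}$$
Here (a) uses smoothness and $t/2\le1/j$. Step (b) uses convexity and $v^j=(1-t)v^{j-1}+tw+t(p^j-w)$. With $\delta_j=h(v^j)-h(w)$, multiplying by $j(j+1)$ gives
$$j(j+1)\delta_j+2L\|p^j-w\|^2\le(j-1)j\,\delta_{j-1}+2L\|p^{j-1}-w\|^2.$$
Summing over $j=1,\dots,N$ proves (8). $\square$

### A.3 Proof of Lemma 3

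Place the origin at $w$ and use an orthonormal eigenbasis of $\mathbf H$. Algorithm 1 then acts linearly on each coordinate separately. It multiplies a coordinate with eigenvalue $\lambda$ by a number $R(\lambda)$ that depends only on $\lambda$, $L$ and $N$. Clearly $R(0)=1$.

For $\lambda\in[\mu,L]$, apply Lemma 2 to the scalar function $\lambda s^2/2$, starting at $1$ and comparing with $0$. This gives
$$\tfrac\lambda2R(\lambda)^2\le2L/N^2\le\mu/8,$$
so $|R(\lambda)|\le\frac12$. Take $\widehat{\mathbf H}=\mathbf I-R(\mathbf H)$. $\square$

## Appendix B. Proof of Theorem 1

Let $e^k=u^k-u^*$ and $\zeta^k=z^k+\nabla F(u^*)$. By (6) and $\operatorname{range}\mathbf Q=\mathcal N$, both $z^k$ and $\zeta^k$ lie in $\mathcal N$. All gradients of $\Phi_{z^k}$ lie in $\mathcal U$, so $e^k\in\mathcal U$. Fix $k$ and put
$$E=D_F(u^{k+1},u^*)+\tfrac r2\|e^{k+1}\|_{\mathbf Q}^2.$$
We bound $E$ by the old errors, and then the new errors by $E$.

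**One run of Nesterov's method.** By (10), $\Phi_{z^k}$ is convex and smooth with constant $L_f+3r=181L_f$. Lemma 2 with $w=u^*$ gives
$$E+\tfrac r2\|e^{k+1}\|_{\mathbf Q}^2+\langle\zeta^k,e^{k+1}\rangle=\Phi_{z^k}(u^{k+1})-\Phi_{z^k}(u^*)\le\frac{362L_f}{N_f^2}\|e^k\|^2\le\frac{\mu_f}{20}\|e^k\|^2.$$
Since $\zeta^k\in\mathcal N$, Young's inequality and (10) give
$$-\langle\zeta^k,e^{k+1}\rangle\le\tfrac1r\|\zeta^k\|^2+\tfrac r4\|\mathbf Pe^{k+1}\|^2\le\tfrac1r\|\zeta^k\|^2+\tfrac r2\|e^{k+1}\|_{\mathbf Q}^2.$$
Adding the two inequalities, we obtain
$$E\le\frac{\mu_f}{20}\|e^k\|^2+\frac1{60L_f}\|\zeta^k\|^2.\tag{15}$$

**The primal error.** By (7), (10) and the strong convexity of $F$ in $x$,
$$\mu_f\|e^{k+1}\|^2\le3\mu_f\|x^{k+1}-x^*\|^2+40\mu_f\|e^{k+1}\|_{\mathbf Q}^2\le6E.\tag{16}$$

**The multiplier error.** Line 2 of Algorithm 2 reads
$$\zeta^{k+1}=(\mathbf I-\mathbf Q)\zeta^k-\mathbf Q\big(\nabla F(u^{k+1})-\nabla F(u^*)\big).$$
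By (10) and (3), the two terms have norms at most $\frac12\|\zeta^k\|$ and $\frac32\sqrt{2L_fE}$. Hence
$$\frac1{L_f}\|\zeta^{k+1}\|^2\le\frac1{2L_f}\|\zeta^k\|^2+9E.\tag{17}$$

**Contraction.** Add (16) and (17), and apply (15):
$$\mu_f\|e^{k+1}\|^2+\frac{\|\zeta^{k+1}\|^2}{L_f}\le15E+\frac{\|\zeta^k\|^2}{2L_f}\le\frac34\Big(\mu_f\|e^k\|^2+\frac{\|\zeta^k\|^2}{L_f}\Big).$$
This proves (13), because $\|\zeta^0\|=\|\nabla F(x^*)\|$ and, by (4), $\|y^*\|^2\le\|\mathbf Ax^*-\mathbf b\|^2/L_{\mathbf A}$.

**Cost.** One iteration evaluates $\nabla F$ exactly $N_f+1$ times and computes as many products (11). It therefore uses $2(N_f+1)N_{\mathbf A}$ multiplications by $\mathbf A$ or $\mathbf A^\top$ and $2(N_f+1)N_{\mathbf A}N_{\mathbf W}$ communication rounds. By (13), $O(\log(1/\varepsilon))$ iterations suffice, which gives (2). $\square$

## Appendix C. Proof of Theorem 2

The Lyapunov function below is essentially that of Kovalev et al. (2020) and Salim et al. (2022). We condense its analysis into one inner product and do not invoke their results.

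**Spectra.** We have $\mathcal C_{\mu,L}(0)=0$. For $\mu<L$,
$$T_\ell\Big(\frac{L+\mu}{L-\mu}\Big)=\cosh\Big(\ell\ln\frac{\sqrt L+\sqrt\mu}{\sqrt L-\sqrt\mu}\Big)\ge\cosh\big(2\ell\sqrt{\mu/L}\big)\ge\cosh2>\frac{15}4.$$
Since $|T_\ell|\le1$ on $[-1,1]$, the polynomial $\mathcal C_{\mu,L}$ maps $[\mu,L]$ into $[\frac{11}{15},\frac{19}{15}]$. This also holds for $\mu=L$. Thus $\mathbf V$ satisfies (4), with $\|\mathbf V\|^2\le L_{\mathbf B}-L_{\mathbf A}\le6L_{\mathbf A}$. Lemma 1 then gives $\frac{11}{15}\mathbf P\preceq\mathbf Q\preceq\frac{19}{15}\mathbf P$.

The function $G$ is convex. It is $L_G$-smooth because $\|\mathbf Bu\|^2\le2L_{\mathbf A}\|x\|^2+12L_{\mathbf A}\|y\|^2$, and it is $\alpha$-strongly convex on $\mathcal U$ by (7).

**One step.** Define $e^k$ and $\zeta^k$ as in Appendix B. Again all primal iterates lie in $\mathcal U$, and $\zeta^k\in\mathcal N$. Put
$$\phi=D_G(\cdot,u^*),\quad g=\nabla\phi(u_g^k),\quad s=u^{k+1}-u^k,\quad w=u^{k+1}-u_g^k,\quad c=2/\tau-2.$$
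On $\mathcal N$ define $\mathbf M=(\theta\mathbf Q)^{-1}-\frac\eta{1+\eta\alpha}\mathbf I$, so that $0\preceq\mathbf M\preceq2\eta\mathbf I$. Since $\nabla G(u^*)=\nabla F(u^*)$, the middle three lines of (14) give
$$s/\eta+\alpha w+g+\zeta^{k+1}=0,\qquad\mathbf Pe^{k+1}=\mathbf M(\zeta^{k+1}-\zeta^k).\tag{18}$$
The first and last lines give $2s=(c+1)(u_f^{k+1}-u_g^k)$ and
$$2e^{k+1}=2(u_g^k-u^*)+c\,(u_g^k-u_f^k)+(c+1)(u_f^{k+1}-u_g^k).\tag{19}$$

Take the inner product of the first equation in (18) with $2e^{k+1}$. Its four terms satisfy
$$\begin{aligned}
2\langle s,e^{k+1}\rangle&=\|e^{k+1}\|^2-\|e^k\|^2+\|s\|^2,\\
2\langle w,e^{k+1}\rangle&=\|e^{k+1}\|^2-\|u_g^k-u^*\|^2+\|w\|^2,\\
2\langle g,e^{k+1}\rangle&\overset{(a)}\ge(c+1)\phi(u_f^{k+1})-c\,\phi(u_f^k)+\phi(u_g^k)+\alpha\|u_g^k-u^*\|^2-\tfrac1{2\eta}\|s\|^2,\\
2\langle\zeta^{k+1},e^{k+1}\rangle&\overset{(b)}\ge\|\zeta^{k+1}\|_{\mathbf M}^2-\|\zeta^k\|_{\mathbf M}^2.
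\end{aligned}$$
In (a) we apply strong convexity, convexity and smoothness to the three terms of (19), in that order, and use $2L_G/(c+1)\le2\tau L_G=1/(2\eta)$. In (b) we use the second equation in (18).

Set
$$\Lambda^k=\tfrac1\eta\|e^k\|^2+c\,\phi(u_f^k)+\|\zeta^k\|_{\mathbf M}^2,\qquad\Delta=\tfrac1{2\eta}\|s\|^2+\alpha\|w\|^2+\tfrac1{2L_G}\|g\|^2.$$
By (3), $\phi(u_g^k)\ge\|g\|^2/(2L_G)$. The four relations therefore combine to
$$\big(\tfrac1\eta+\alpha\big)\|e^{k+1}\|^2+(c+1)\phi(u_f^{k+1})+\|\zeta^{k+1}\|_{\mathbf M}^2+\Delta\le\Lambda^k.\tag{20}$$

**Contraction.** By (18) and the Cauchy–Schwarz inequality,
$$\|\zeta^{k+1}\|^2\le(2/\eta+\alpha+2L_G)\Delta\le4L_G\Delta,$$
where we used $\tau<1/7$ and $\alpha\le L_G/24$. Hence $\|\zeta^{k+1}\|_{\mathbf M}^2\le8\eta L_G\Delta=2\Delta/\tau$. Also $\eta\alpha=11\tau/19\ge\tau/2$ and $1/c\ge\tau/2$. The left side of (20) is thus at least $(1+\tau/2)\Lambda^{k+1}$, and
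$$\|x^k-x^*\|^2\le\eta\Lambda^0(1+\tau/2)^{-k}.$$

**Cost.** Since $1/\tau=O(\sqrt{\kappa_f})$, it suffices to run $O(\sqrt{\kappa_f}\log(1/\varepsilon))$ iterations. Each uses one gradient of $F$ and $O(\sqrt{\kappa_{\mathbf A}})$ multiplications by $\mathbf B$ or $\mathbf B^\top$. Each such multiplication takes one product with $\mathbf A$ or $\mathbf A^\top$ and $\lceil\sqrt{\kappa_{\mathbf W}}\rceil$ communication rounds. This gives (2). $\square$
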